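# Community Detection in Inhomogeneous Multilayer Networks with Byzantine Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu and Ma found the minimax exponents for global and individualized community detection in a symmetric two-block multilayer model whose labels flip across layers with vanishing probability. We determine how far these results extend when an adversary sees all the data and replaces $m<L/2$ of the $L$ layers. With known parameters and under their regularity conditions, the rate for either task is that of the least informative $L-2m$ layers, up to an additive error floor.

Our main result concerns global estimation from identical bounded-degree layers, with $L\sim c\log n$ and $m\sim\varepsilon L$. The exponential rate falls below $1/n$ at a point $c_\infty$, but exact recovery begins only at a strictly larger, possibly infinite, threshold $c_1$, which we compute. In between, the minimax expected number of misclustered nodes stays bounded away from zero and infinity. A variational formula gives its limit for all but countably many $\varepsilon$, and a polynomial-time algorithm attains this limit to any fixed accuracy. If $c_1$ is finite, the limit is exactly $1/2$ on an interval ending at $c_1$. If the layers are weak relative to $\varepsilon$, node-wise refinement from neighbor counts does no better than a coin toss, even when started from the truth.

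## 1 Introduction

A multilayer network records several kinds of interaction among the same $n$ nodes. Chen, Liu and Ma [4] studied the *inhomogeneous multilayer stochastic block model*, which has a global assignment $z^\star\in\{\pm1\}^n$. Layer $\ell\in[L]$ has labels
$$z^{(\ell)}_i=\xi^{(\ell)}_iz^\star_i,$$
where the signs $\xi^{(\ell)}_i$ are independent and equal $-1$ with probability $\rho$. Given the labels, the edges $A^{(\ell)}_{ij}$ are independent. An edge has probability $p_\ell$ if $z_i^{(\ell)}=z_j^{(\ell)}$ and $q_\ell$ otherwise. There are two tasks:

1. *Global estimation*, where the target is $z^\star$.
2. *Individualized estimation*, where the target is $z^{(o)}$ for a given layer $o$.

For $\rho\to0$, the minimax rates in [4] come from testing the label of one node when all other labels are known. A node-wise refinement attains them.

The authors of [4] also view the layers as participants in a federation, who pool networks that may be too weak to use alone. We ask what remains of their theory when some participants lie. An adversary sees all labels and edges, and replaces at most $m$ layers by arbitrary graphs. Such layers are called *Byzantine*. We write $\tilde A$ for the resulting data. In individualized estimation, layer $o$ belongs to the analyst and cannot be replaced.

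The single-node test no longer describes this problem. The same layers are corrupted for every node, so the analyst can compare nodes to expose the liars. The adversary, in turn, can search the network for a few nodes whose honest data are unusually ambiguous.

### 1.1 Main Contributions

Let $\mathcal R$ be the minimax expected proportion of misclustered nodes. We first recall the exponents of [4]. Put
$$w_\ell=\log\frac{p_\ell(1-q_\ell)}{q_\ell(1-p_\ell)},\qquad s_\ell(t)=-\frac n2\log\big[(1-p_\ell+p_\ell e^{-tw_\ell})(1-q_\ell+q_\ell e^{tw_\ell})\big].$$
Note that $s_\ell(t)=s_\ell(1-t)$. Write $s_S(t)=\sum_{\ell\in S}s_\ell(t)$, and omit the argument when $t=1/2$. With $J=-\log\big(2\sqrt{\rho(1-\rho)}\big)$, define
$$G(j,S)=\begin{cases}jJ+s_S,& j\text{ even},\\ jJ+\max_{0\le t\le1/2}\{(1-2t)J+s_S(t)\},& j\text{ odd},\end{cases}$$
where $0\cdot\infty=0$. The exponent of a set $T$ of honest layers is
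$$\mathcal E(T)=\begin{cases}\min_{S\subseteq T}G(|T\setminus S|,S)&\text{(global)},\\ G(1,\{o\})\wedge\min_{o\in S\subseteq T}G(|T\setminus S|,S)&\text{(individualized)}.\end{cases}$$
A *committee* is a set of $L-2m$ layers, required to contain $o$ in the individualized task. Set
$$\mathcal E=\min_{\text{committees }T}\mathcal E(T),\qquad H=\log\binom L{2m}.$$

#### 1.1.1 Error exponents

Under the regularity conditions of Assumption 1, we prove for both tasks and every fixed $\eta>0$ that
$$e^{-(1+o(1))\mathcal E}\le\mathcal R\le e^{-(1-\eta)\mathcal E}+C_\eta\frac{H}{n\mathcal E}+e^{-n}.\tag{1}$$
Thus each Byzantine layer costs two layers in the exponent. The middle term can be dropped when $H\ll\mathcal E$. It has the correct order for global estimation from identical layers of vanishing strength, when a fixed fraction is corrupted.

#### 1.1.2 The error plateau

Now consider global estimation with $p_\ell=a/n$, $q_\ell=b/n$, $\rho\to0$, $L\sim c\log n$ and $m\sim\varepsilon L$. Let $P$ be the law of the difference of independent $\mathrm{Poisson}(a/2)$ and $\mathrm{Poisson}(b/2)$ variables. For $X_1,X_2,\ldots$ i.i.d. from $P$, put $S_k=\frac12\log(a/b)\sum_{i\le k}X_i$. Write $[x]_\lambda$ for $x$ clipped to $[-\lambda,\lambda]$, and define
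$$s=\frac{(\sqrt a-\sqrt b)^2}{2},\qquad E_k=\max_{\lambda\ge0}\big\{-\log\mathbb Ee^{-[S_k]_\lambda}-2\varepsilon\lambda\big\},$$
$$c_k=\frac k{E_k}\in(0,\infty],\qquad c_\infty=\frac1{(1-2\varepsilon)s}.$$
The numbers $c_k$ exceed $c_\infty$ and decrease to it. Theorem 4.6 gives the following phases.

| Range of $c$ | Minimax expected number of errors, $n\mathcal R$ |
|---|---|
| $c<c_\infty$ | $n^{1-c/c_\infty+o(1)}$ |
| $c_{k+1}<c<c_k$ | between $k/2-o(1)$ and $k+o(1)$ |
| $c_2<c<c_1$ | $1/2+o(1)$ |
| $c>c_1$ | $o(1)$ |

The theorem also gives a variational formula for the limit, and its sharp rate of divergence as $c\downarrow c_\infty$.

Without corruption, the expected number of errors passes from polynomially large to vanishing at the single point $c=1/s$. Any fixed $\varepsilon\in(0,1/2)$ opens this point into an interval. For example, take $a=4$, $b=1$ and $\varepsilon=0.1$. The clean threshold is $2$, whereas $c_\infty=2.5$ and $c_1\approx4.85$.

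#### 1.1.3 Algorithm

Our estimator computes one assignment per committee and looks for $L-m$ layers whose committees agree. On the plateau, it then returns a center of the assignments that remain plausible. It uses the model parameters and $m$. For fixed accuracy, it runs in polynomial time when $L=O(\log n)$ or $m=O(1)$. We make no efficiency claim in other regimes.

### 1.2 Related Work

Sharp misclustering exponents were obtained in [19] for one network, in [16] for homogeneous layers, and in [4] for the present model with $m=0$. Later work treats weak recovery from a fixed number of inhomogeneous layers [8, 18] and computational barriers caused by layers of unknown sign [13]. All layers in these papers follow the assumed model. Work on robust community detection [3, 10, 14] corrupts nodes or edges of a single network. We know of no earlier sharp exponent or exact recovery threshold for community detection with Byzantine layers.

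Several of our ideas have precedents.

- Losing two sources per liar is familiar from Byzantine coding and testing [12, 17]. In particular, [17] obtains this loss for one binary hypothesis and a fixed number of identical sensors. When the number of layers grows, a test for one node can do far worse (Proposition 2.5).
- Clipped likelihood ratios and the contamination used in Proposition 2.5 are due to Huber [11]. Error exponents under modification of a sample are studied in [1].
- Proposition 2.2 is the usual two-point argument of robust statistics [5]. Our planting lemma uses a truncated second moment, as in [2].
- The algorithm borrows the relaxation of [9], the refinement of [4, 7], and minimum-diameter selection [6].

### 1.3 Paper Organization

Section 2 gives the lower bounds and Section 3 the estimator. Section 4 gives the upper bounds and the phase diagram. The longer proofs are in the appendices.

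### 1.4 Notation

We write $D(\cdot\|\cdot)$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $h$ for binary entropy. Logarithms are natural. Let $Q$ be a law on $\mathbb Z^k$. Its marginal on $F\subseteq[k]$ is $Q_F$. For $u\in\{\pm1\}^k$, the law of $(u_ix_i)_{i\le k}$ under $x\sim Q$ is $u\cdot Q$, and $\bar Q$ is the law of $-x$. Product laws are written $P^k$ or $P^F$. Constants $C$ may change between lines.

## 2 Fundamental Limits and Costs of Corruption

**Parameter space and risk.** Let $\mathcal Z_n=\{z\in\{\pm1\}^n:|\sum_iz_i|\le\gamma_nn\}$. With $d_{\rm H}$ the Hamming distance, put $d(z,z')=d_{\rm H}(z,z')\wedge d_{\rm H}(z,-z')$. For $1\le m<L/2$, define
$$\mathcal R=\inf_{\hat z}\ \sup_{z^\star\in\mathcal Z_n}\ \sup_{\text{adversaries}}\ \frac1n\,\mathbb E\,d\big(\hat z(\tilde A),\text{target}\big).$$
Estimators and adversaries may be randomized.

**Assumption 1** (Regularity). We have $\rho\to0$, $\mathcal E\to\infty$, and $\log L\ll n^{c'}$ for some $c'<1$. For constants $C_1,C_2>1$ and $c''>0$, every layer satisfies $C_1q_\ell\le p_\ell\le(C_2q_\ell)\wedge(1-c'')$. Finally, $\gamma_n\to0$ and $\log(1/\gamma_n)\ll\mathcal E\wedge\log n$.

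These are the conditions of the lower bounds in [4], with the slack in the community sizes made explicit.

**Assumption 2** (Bounded-degree layers). The target is $z^\star$. For constants $a>b>0$, all layers have $p_\ell=a/n$ and $q_\ell=b/n$. Moreover,
$$\rho\to0,\qquad L/\log n\to c\in(0,\infty),\qquad m/L\to\varepsilon\in(0,1/2),$$
and $\gamma_n\to0$ with $\gamma_n=n^{-o(1)}$.

Under Assumption 2, $s_\ell\to s$ and $J\to\infty$. Hence $\mathcal E=(L-2m)s_1=(c/c_\infty+o(1))\log n$, and Assumption 1 holds.

### 2.1 Lower Bounds for General Layers

We use the two minimax lower bounds of [4, Section 2]. Under Assumption 1, they say that the minimax risk for either task, given only uncorrupted layers $T$, is at least $\exp\{-(1+o(1))\mathcal E(T)\}$. They are proved by averaging over a prior, so they cover randomized estimators.

**Theorem 2.1** (Lower bound on the rate). *Under Assumption 1, $\mathcal R\ge\exp\{-(1+o(1))\mathcal E\}$ for both tasks.*

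*Proof.* Take a committee $T$ with $\mathcal E(T)=\mathcal E$, and split its complement into two sets $B,B'$ of size $m$. Give $z^\star$ a least favorable prior for estimation from the layers $A_T$. Let $\theta$ be the pair consisting of $z^\star$ and the target.

The adversary draws $\theta'$ from the posterior given $A_T$. It then regenerates the layers in $B$ from the global assignment in $\theta'$. Given $A_T$, the pairs $\theta,\theta'$ are i.i.d., the layers in $B'$ come from $\theta$, and those in $B$ come from $\theta'$. The same joint law therefore arises if $\theta'$ is the truth and the adversary attacks $B'$.

By the triangle inequality, the risks of any estimator in these two scenarios sum to at least $n^{-1}\mathbb E\,d(\text{target},\text{target}')$. This is the Bayes risk of a randomized estimator based on $A_T$, so the cited bound applies. ∎

**Proposition 2.2** (A floor). *Let $k\le n/4$ be even, with $\sum_\ell\sqrt{2ks_\ell}\le m$. If $\gamma_nn\ge1$, the global risk satisfies $\mathcal R\ge k/(4n)$.*

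*Proof.* Take $z$ as balanced as possible, and obtain $z'$ by exchanging $k/2$ nodes from each community. Given the flips, the two laws of layer $\ell$ differ on $k(n-k)$ node pairs. Their Hellinger affinity is at least $e^{-ks_\ell}$, so their total variation distance is at most $\sqrt{2ks_\ell}$.

Couple each layer optimally. By Markov's inequality, at most $2m$ layers differ with probability at least $1/2$. On that event both data sets can be changed into one common data set, on which the two losses sum to at least $k$. ∎

### 2.2 Lower Bound on the Plateau

Work under Assumption 2. In one layer, a node's number of neighbors in its own community minus its number in the other has law close to $P$. The following set describes the empirical laws, across layers, that some $k$-tuple of honest nodes can exhibit:
$$\mathcal Q_k=\big\{Q\text{ on }\mathbb Z^k:\ c\,D(Q_F\|P^F)\le|F|\text{ for all }F\subseteq[k]\big\}.$$
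It is convex and compact in total variation. The labelings that can explain an observed law $R$ are
$$\mathcal C_\varepsilon(R)=\big\{u\in\{\pm1\}^k:\ \mathrm{TV}(u\cdot R,Q)\le\varepsilon\text{ for some }Q\in\mathcal Q_k\big\}.$$

For nonempty $\mathcal C\subseteq\{\pm1\}^k$, define
$$\operatorname{rad}\mathcal C=\min_{x\in[-1,1]^k}\max_{u\in\mathcal C}\tfrac12\|x-u\|_1=\max_{\pi}\sum_i\pi(u_i=1)\wedge\pi(u_i=-1).\tag{2}$$
Here $\pi$ ranges over laws on $\mathcal C$. The equality is the minimax theorem, since $|x_i-u_i|=1-x_iu_i$. With $\operatorname{rad}\varnothing=0$, set
$$r(c,\varepsilon)=\sup_{k\ge1}\ \sup_R\ \operatorname{rad}\mathcal C_\varepsilon(R).\tag{3}$$
This is nondecreasing in $\varepsilon$. We write $r(c,\varepsilon\pm)$ for its one-sided limits.

The next lemma shows that an atypical tuple can be planted without changing the law of the data appreciably. The adversary can therefore find such a tuple in honest data at no cost to its budget.

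**Lemma 2.3** (Planting). *Let $Q$ have a density $\phi$ with respect to $P^k$ that is bounded above and away from zero. Suppose $cD(Q_F\|P^F)<|F|$ for all nonempty $F\subseteq[k]$. Let $\mathbb P$ be the law of the clean data given layer labels satisfying $\max_\ell|\sum_jz_j^{(\ell)}|=O(n^{2/3})$. Put*
$$Y_i^{(\ell)}=z_i^{(\ell)}\sum_jz_j^{(\ell)}A_{ij}^{(\ell)}.$$
*For an ordered $k$-tuple $K$ of distinct nodes, let $d\mathbb P_K\propto\prod_\ell\phi(Y_K^{(\ell)})\,d\mathbb P$. Then, uniformly over such labels,*
$$\mathrm{TV}\big(\mathbb P,\operatorname{ave}_K\mathbb P_K\big)\to0.$$

*Proof.* See Appendix A.1. ∎

**Theorem 2.4** (Lower bound on the number of errors). *Let Assumption 2 hold. Fix $\varepsilon'<\varepsilon$, $k\ge1$ and a law $R$ on $\mathbb Z^k$. Every estimator satisfies*
$$\sup_{z^\star,\ \mathrm{adversary}}\mathbb E[d(\hat z,z^\star)\wedge k]\ge\operatorname{rad}\mathcal C_{\varepsilon'}(R)-o(1).$$
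*Consequently $\liminf n\mathcal R\ge r(c,\varepsilon-)$.*

*Proof.* See Appendix A.2. ∎

### 2.3 Lower Bound for Node-Wise Refinement

A *node-wise rule* for node $i$ receives the true labels $z^\star_{-i}$. For every layer, it also receives the numbers of neighbors of $i$ with global labels $+1$ and $-1$. It then guesses $z_i^\star$. The refinement of [4], started from the truth, is such a rule. So are its clipped or trimmed variants.

**Proposition 2.5** (Failure of node-wise rules). *Let Assumption 2 hold, except that $z^\star$ is uniform on $\{\pm1\}^n$. Suppose $\mathrm{TV}(P,\bar P)<\varepsilon/(1-\varepsilon)$, which holds whenever $2s\le\varepsilon^2$. There is an adversary against which every node-wise rule, at every node, errs with probability $1/2+o(1)$.*

*Proof.* See Appendix A.3. ∎

In the same setting, the estimator below misclusters only $O(1)$ nodes on average once $c>c_\infty$.

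## 3 A Three-Stage Algorithm

### 3.1 Stage I: One Estimate per Committee

Fix a small $\delta>0$. Divide the nodes into $M=\lceil1/\delta\rceil$ nearly equal blocks. For each committee $T$ and block $V$, let $U=[n]\setminus V$ and proceed as follows.

1. Form the matrix $W$ on $U$ with zero diagonal and off-diagonal entries
$$W_{ij}=\sum_{\ell\in T}w_\ell\Big(\tilde A^{(\ell)}_{ij}-\frac{p_\ell+q_\ell}2\Big).$$
Maximize $\langle W,X\rangle$ over positive semidefinite $X$ with unit diagonal. The signs of a leading eigenvector of the maximizer form the *pilot* assignment on $U$.

2. Discard nodes from the larger pilot community to get sets $U_+,U_-$ of equal size. For each $i\in V$, compute
$$Y_\ell=w_\ell\Big(\sum_{j\in U_+}\tilde A^{(\ell)}_{ij}-\sum_{j\in U_-}\tilde A^{(\ell)}_{ij}\Big).$$

3. Call $\ell\in T$ *heavy* if $s_\ell\ge\sqrt J$ or, in the individualized task, if $\ell=o$. Maximize
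$$\frac12\sum_{\ell\in T}\sigma_\ell Y_\ell-2J\,\#\{\ell:\sigma_\ell\ne u\}\tag{4}$$
over $u\in\{\pm1\}$ and $\sigma\in\{\pm1\}^T$, subject to $\sigma_\ell=u$ on layers that are not heavy. Label node $i$ by $u$ in the global task and by $\sigma_o$ in the individualized task.

To align the blocks, multiply each block's labels by the sign of the inner product between its pilot and the first pilot, taken on their common domain. Call the result $\hat z_T$.

### 3.2 Stage II: Agreement among Committees

A *coalition* is a set of $L-m$ layers, containing $o$ in the individualized task. Choose a coalition for which the estimates $\hat z_T$ of the committees inside it have the smallest $d$-diameter. Return any one of these estimates, and call it $\hat z$.

There are at most $3^L\wedge L^{2m}$ pairs consisting of a coalition and a committee inside it. The first two stages thus take polynomial time if $L=O(\log n)$ or $m=O(1)$.

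### 3.3 Stage III: Centering the Plausible Assignments

This stage is used under Assumption 2 with $c>c_\infty$. It has a constant integer radius $\Delta$ and an accuracy $\eta>0$. Set $N=\lceil(4\Delta/\eta)^2\rceil$ and $k=N\Delta$. Fix a finite set $\mathcal N$ of finitely supported rational laws within Hausdorff distance $\eta$ of $\mathcal Q_k$ in total variation.

For an assignment $z$ and a $k$-tuple $K$, let $\hat R_K(z)$ be the empirical law, over $\ell\in[L]$, of the vectors
$$\Big(z_i\sum_{j\notin K}z_j\tilde A^{(\ell)}_{ij}\Big)_{i\in K}.$$
Call $z$ *plausible* if $d_{\rm H}(z,\hat z)\le\Delta$ and every $\hat R_K(z)$ is within $\varepsilon+3\eta$ of $\mathcal N$.

Solve the linear program in (2) for the set of plausible assignments. Return random signs $\check z$ whose mean is the minimizer $x$. If nothing is plausible, return $\hat z$. Since $k$ and $\Delta$ are constants, this takes polynomial time.

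## 4 Performance of the Three-Stage Algorithm

### 4.1 Performance of Stages I and II

There can be exponentially many committees, so each estimate needs an exponential tail bound. Let $\mathcal G$ be the event that every layer has at most $\delta n$ flips. Under Assumption 1, for large $n$,
$$\mathbb P(\mathcal G^c)\le L2^n\rho^{\delta n}\le e^{-n}.$$

**Lemma 4.1** (Tail bound for one committee). *Let Assumption 1 hold and fix $\eta\in(0,1)$. Let $d_T$ be the number of errors of $\hat z_T$ on uncorrupted data, and put $t_0=ne^{-(1-\eta)\mathcal E}$. There are constants $\delta,\kappa>0$ such that, for large $n$ and every committee $T$,*
$$\mathbb E[d_T\mathbf 1_{\mathcal G}]\le t_0,\qquad\mathbb P(d_T\ge t,\ \mathcal G)\le e^{-\kappa t\mathcal E}\quad\text{for all }t\ge t_0.$$

*Proof.* See Appendix B.1. ∎

**Theorem 4.2** (Upper bound for general layers). *Let Assumption 1 hold and fix $\eta\in(0,1)$. For both tasks, with $\delta$ small enough and $n$ large, the worst-case risk of $\hat z$ is at most*
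$$e^{-(1-\eta)\mathcal E}+C_\eta\frac H{n\mathcal E}+e^{-n}.$$
*The middle term can be omitted if $H\ll\mathcal E$.*

*Proof.* Let $d_{\max}=\max_Td_T$, a function of the clean data alone. Some coalition is untouched, and its diameter is at most $2d_{\max}$. The selected coalition has no larger diameter, and it shares a committee with the untouched one. Hence $d(\hat z,\text{target})\le3d_{\max}$ for every adversary.

Lemma 4.1 gives
$$\mathbb P(d_{\max}\ge t,\ \mathcal G)\le e^{H-\kappa t\mathcal E}\qquad(t\ge t_0).\tag{5}$$
Integration yields $\mathbb E[d_{\max}\mathbf 1_{\mathcal G}]\le t_0+(H+1)/(\kappa\mathcal E)$, and $H\ge\log3>1$. Summing over committees instead yields the bound $e^Ht_0$, which proves the last assertion. Applying the lemma with $\eta/2$ absorbs the extra factors. ∎

Under Assumption 2, both $H$ and $\mathcal E$ have order $\log n$. If $c>c_\infty$, we can arrange $t_0\le1$. Then (5) provides a constant integer $\Delta$ with
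$$\mathbb P\big(d(\hat z,z^\star)>\Delta\big)\le n^{-2}\tag{6}$$
for large $n$. Stage III uses this $\Delta$.

### 4.2 Performance of Stage III

**Theorem 4.3** (Upper bound on the number of errors). *Under Assumption 2 with $c>c_\infty$, uniformly over $z^\star\in\mathcal Z_n$ and adversaries,*
$$\mathbb E\,d(\check z,z^\star)\le r(c,\varepsilon+4\eta)+\eta+o(1).$$

*Proof.* See Appendix B.2. ∎

### 4.3 Minimax Optimality

**Corollary 4.4** (Weak layers). *Let Assumption 1 hold for the global task. Suppose the layers are identical, with common strength $s_\ell=\bar s\to0$, and that $m/L\to\varepsilon\in(0,1/2)$. For every fixed $\eta\in(0,1)$,*
$$e^{-(1+\eta)(1-2\varepsilon)L\bar s}+\Big(\frac1{n\bar s}\wedge1\Big)\ \lesssim\ \mathcal R\ \lesssim\ e^{-(1-\eta)(1-2\varepsilon)L\bar s}+\Big(\frac1{n\bar s}\wedge1\Big).$$

*Proof.* Here $\mathcal E=(L-2m)\bar s$ and $H\le L$. Apply Theorems 2.1 and 4.2, and Proposition 2.2 with $k\asymp\bar s^{-1}\wedge n$. ∎

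Adding more weak layers therefore never removes the floor. For bounded-degree layers, it remains to evaluate (3).

**Proposition 4.5** (The thresholds and the variational formula). *Fix $a>b>0$ and $\varepsilon\in(0,1/2)$.*

1. *Each $E_k$ is continuous in $\varepsilon$, and vanishes exactly when $\mathrm{TV}(P^k,\bar P^k)\le2\varepsilon$. As $k\to\infty$,*
$$E_k=(1-2\varepsilon)ks-h(2\varepsilon)+o(1).$$
2. *We have $c_{k+1}\le c_k$, with strict inequality when $c_{k+1}<\infty$. Hence $c_k\downarrow c_\infty$, and $c_k>c_\infty$ for all $k$.*
3. *For $c>c_\infty$, let $k^*=\#\{k\ge1:c\le c_k\}$. Then*
$$k^*/2\le r(c,\varepsilon)\le k^*\wedge(k^*/2+j_0),$$
*where $j_0$ does not depend on $c$ and is locally bounded in $\varepsilon$. If $k^*=1$, then $r(c,\varepsilon)=1/2$.*

*Proof.* See Appendix C. ∎

**Theorem 4.6** (Phase diagram). *Let Assumption 2 hold.*

1. *If $c\le c_\infty$, then $n\mathcal R=n^{1-c/c_\infty+o(1)}$.*
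2. *If $c>c_\infty$, then*
$$r(c,\varepsilon-)\le\liminf n\mathcal R\le\limsup n\mathcal R\le r(c,\varepsilon+)<\infty.$$
*For each $c$, the outer terms both equal $r(c,\varepsilon)$ except for countably many $\varepsilon$.*
3. *If $c_{k+1}<c<c_k$, all limit points of $n\mathcal R$ lie in $[k/2,k]$. If $c_2<c<c_1$, then $n\mathcal R\to1/2$.*
4. *If $c>c_1$, then $n\mathcal R\to0$, so exact recovery is possible. If $c<c_1$, every estimator fails at exact recovery with worst-case probability at least $1/2-o(1)$.*
5. *As $c\downarrow c_\infty$, both $\liminf_nn\mathcal R$ and $\limsup_nn\mathcal R$ are asymptotic to*
$$\frac{c_\infty^2\,h(2\varepsilon)}{2(c-c_\infty)}.$$

*Proof.* Part 1 follows from Theorems 2.1 and 4.2, because $H/\mathcal E=O(1)$. Part 2 follows from Theorems 2.4 and 4.3, Proposition 4.5, and the monotonicity of $r$ in $\varepsilon$.

If $c>c_\infty$ differs from every $c_k$, then $k^*$ is locally constant in $\varepsilon$. This gives part 3 and the first half of part 4. If $c<c_1$, then $cE_1<1$ still holds at some $\varepsilon'<\varepsilon$. Appendix C.2 then provides a law $R$ on $\mathbb Z$ with $\mathcal C_{\varepsilon'}(R)=\{\pm1\}$. Theorem 2.4 with $k=1$ gives the second half of part 4.

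For part 5, a small enough change of $\varepsilon$ changes $k^*$ by at most one. Both limits are therefore $k^*/2+O(1)$. By Proposition 4.5, the inequality $c\le c_k$ reads
$$k(c/c_\infty-1)\le c\,\big(h(2\varepsilon)+o(1)\big)\qquad(k\to\infty).$$
Since $k^*\to\infty$ as $c\downarrow c_\infty$, we get $k^*\sim c_\infty^2h(2\varepsilon)/(c-c_\infty)$. ∎

## Appendix A: Proofs of Lower Bounds

We use the following identity here and in Appendix C. If $\omega\sim\mu$ takes finitely many values and $x\mid\omega\sim Q_\omega$, then for any reference law $\Pi$,
$$D\Big(\sum_\omega\mu_\omega Q_\omega\,\Big\|\,\Pi\Big)=\sum_\omega\mu_\omega D(Q_\omega\|\Pi)-I(\omega;x).\tag{7}$$
The mutual information $I(\omega;x)$ lies between $0$ and the entropy of $\mu$.

### A.1 Proof of Lemma 2.3

Fix at most $2k$ nodes and one layer. With probability $1-O(1/n)$, these nodes span no edge. Their numbers of edges to the remaining nodes of each community are independent binomials, with means $a/2+O(n^{-1/3})$ or $b/2+O(n^{-1/3})$. By Poisson approximation, their variables $Y_i^{(\ell)}$ are jointly within $O(n^{-1/3})$ of i.i.d. draws from $P$.

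The layers are independent and $L=O(\log n)$. So, for any fixed function $g$ of these variables that is bounded above and away from zero,
$$\mathbb E\prod_\ell g(Y^{(\ell)})=(1+o(1))\,(\mathbb E_{\rm iid}\,g)^L.\tag{8}$$

Let $\phi_F$ be the density of $Q_F$ with respect to $P^F$. Let $f_{K,F}$ be the product over layers of $\phi_F$, evaluated at the nodes in positions $F$ of $K$. Put $f_K=f_{K,[k]}$. By (8), $\mathbb Ef_K=1+o(1)$.

Choose $\zeta>0$ with $cD(Q_F\|P^F)<(1-\zeta)|F|$ for all nonempty $F$, and define
$$\mathcal A_K=\big\{f_{K,F}\le n^{(1-\zeta)|F|}\text{ for all nonempty }F\subseteq[k]\big\}.$$
Under $\mathbb P_K$, the vectors $Y_K^{(\ell)}$ are independent with laws tending uniformly to $Q$. The law of large numbers gives $\log f_{K,F}/\log n\to cD(Q_F\|P^F)$ in probability. Hence $\mathbb P_K(\mathcal A_K)\to1$, and $Z=\operatorname{ave}_Kf_K\mathbf 1_{\mathcal A_K}$ satisfies $\mathbb EZ\to1$.

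Suppose $K$ and $K'$ share $j$ nodes, in positions $F$ and $F'$ respectively. Then
$$\mathbb E[f_Kf_{K'}\mathbf 1_{\mathcal A_K\cap\mathcal A_{K'}}]\le n^{(1-\zeta)j}\,\mathbb E\frac{f_Kf_{K'}}{\sqrt{f_{K,F}f_{K',F'}}}\le(1+o(1))\,n^{(1-\zeta)j}.$$
For the last step, apply (8) and integrate out the unshared coordinates. This leaves $\mathbb E_{\rm iid}\sqrt{\phi_F\phi_{F'}}$ in each layer, which is at most $1$ by Cauchy–Schwarz.

A proportion $O(n^{-j})$ of pairs share $j$ nodes. Thus $\mathbb EZ^2\le1+o(1)$, and $Z\to1$ in $L^2$. The density of $\operatorname{ave}_K\mathbb P_K$ with respect to $\mathbb P$ is at least $(1-o(1))Z$, which proves the lemma. ∎

### A.2 Proof of Theorem 2.4

We may assume that $\mathcal C=\mathcal C_{\varepsilon'}(R)$ is nonempty. Let $\pi$ attain the maximum in (2). For each $u\in\mathcal C$, choose $Q_u\in\mathcal Q_k$ within $\varepsilon'$ of $u\cdot R$.

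**Regularizing the laws.** Condition $Q_u$ on a large finite box. By (7), each marginal divergence increases by at most an amount that vanishes as the box grows. Then mix the result with a small fixed proportion of $P^k$. By convexity, all constraints become strict once the box is large enough. We may therefore assume that each $Q_u$ satisfies the hypotheses of Lemma 2.3 and that
$$\mathrm{TV}(u\cdot Q_u,R)\le\varepsilon''<\varepsilon.$$

**The planted experiment.** Draw independently a uniform $y\in\{\pm1\}^n$, the flips $\xi$, a uniform $k$-tuple $K$, and $u\sim\pi$. Obtain $z^\star$ by multiplying the coordinates of $y$ on $K$ by $u$. Then $z^\star$ is uniform and independent of $(\xi,K,u)$. By Hoeffding's inequality, with probability $1-o(1)$ we have $z^\star\in\mathcal Z_n$ and every layer is balanced to within $O(n^{2/3})$.

Draw $A$ from the planted law $\mathbb P_K$ built from $Q_u$ and the labels $\xi^{(\ell)}z^\star$. Apply Lemma 2.3 conditionally on $(z^\star,\xi,u)$. It shows that the law of $(z^\star,A)$ is within $o(1)$ of the clean model with a uniform prior.

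**Erasing $u$.** Fix $(y,\xi,K)$ with balanced layers. In layer $\ell$, put $\tau=\xi^{(\ell)}y$ and
$$x_i=\tau_i\sum_{j\notin K}\tau_jA_{ij}^{(\ell)}\qquad(i\in K).$$
Consider the event that $K$ spans no edge in this layer, which has probability $1-o(1)$. On it, $Y_K^{(\ell)}=(u_ix_i)_i$. The likelihood ratio between any two values of $u$ is then a function of $x$ alone, for both the clean and the planted laws.

Given this event and $x$, the layer therefore has a law $\Gamma_\ell(x,\cdot)$ that does not depend on $u$. Define $\Gamma_\ell$ arbitrarily at unattainable $x$. Under the planted law, $x$ is within $o(1)$ of $u\cdot Q_u$. So the planted layer is within $\varepsilon''+o(1)$ of
$$\sum_xR(x)\,\Gamma_\ell(x,\cdot),$$
a law free of $u$.

Couple each planted layer optimally with a draw $\tilde A^{(\ell)}$ from this law, independently over $\ell$. By the law of large numbers, at most $m$ layers differ with probability $1-o(1)$. Given $(y,\xi,K,\tilde A)$, the vector $u$ still has law $\pi$.

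**The loss.** Condition on these variables and on the estimate $\hat z$. If $d(\hat z,y)\ge2k$, then $d(\hat z,z^\star)\ge k$. Otherwise, for $n>6k$, the best global sign for $\hat z$ is the same for every $u$. Then $d(\hat z,z^\star)\wedge k$ is at least the number of errors on $K$, whose mean is at least $\operatorname{rad}\mathcal C$ by (2). In both cases the conditional mean of $d(\hat z,z^\star)\wedge k$ is at least $\operatorname{rad}\mathcal C$.

Finally, let the adversary in the true model draw $\tilde A$ from its conditional law given $(z^\star,A)$ in this experiment. If the draw would exceed the budget, it changes nothing. The resulting law of $(z^\star,\tilde A)$ is within $o(1)$ of the one just analyzed. Since the truncated loss is at most $k$, the theorem follows. ∎

### A.3 Proof of Proposition 2.5

Let $P_+=\mathrm{Poisson}(a/2)\otimes\mathrm{Poisson}(b/2)$, and let $P_-$ be its coordinate swap. The difference of the coordinates is sufficient, so
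$$v:=\mathrm{TV}(P_+,P_-)=\mathrm{TV}(P,\bar P)\le\sqrt{2s}.$$
Put $\varepsilon'=v/(1+v)<\varepsilon$ and $N_\pm=(P_\mp-P_\pm)_+/v$. Then
$$(1-\varepsilon')P_++\varepsilon'N_+=(1-\varepsilon')P_-+\varepsilon'N_-.\tag{9}$$

The adversary selects each layer independently with probability $\varepsilon'$. It does nothing if it selects more than $m$, an event of probability $o(1)$. In a selected layer, each node $i$ independently draws from $N_{z_i^\star}$ its numbers of half-edges toward the two communities. Compatible half-edges are matched uniformly. Unmatched half-edges, loops and repeated edges are deleted.

Suppose $|\sum_jz_j^\star|=O(n^{2/3})$, which holds with probability $1-o(1)$. By symmetry and Chebyshev's inequality, outside an event of probability $O(n^{-1/3})$, each type of half-edge numbers $\Theta(n)$ and the two cross-community totals differ by $O(n^{2/3})$. The half-edge counts have finite moments, so a given node loses a half-edge with probability $O(n^{-1/3})$.

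In an honest layer, the counts of node $i$ are within $O(n^{-1/3})$ of a law $P^\rho_{z_i^\star}$ that also accounts for flips. The laws $P_\pm^\rho$ are coordinate swaps of each other, are mixtures of Poisson products with bounded means, and tend to $P_\pm$ as $\rho\to0$. We run the construction with $P^\rho_\pm$ in place of $P_\pm$. Then (9) is still exact, $\varepsilon'$ stays bounded below $\varepsilon$, and the estimates above are unchanged.

The $L$ count pairs of node $i$ are now within $O(Ln^{-1/3})+o(1)=o(1)$ of i.i.d. draws from the mixture (9), whatever the value of $z_i^\star$. Since $z_i^\star$ is uniform given $z^\star_{-i}$, the claim follows. ∎

## Appendix B: Proofs of Upper Bounds

### B.1 Proof of Lemma 4.1

Assumption 1 gives $w_\ell\asymp1$ and $s_\ell\asymp np_\ell\asymp n(p_\ell-q_\ell)$, uniformly in $\ell$. Taking $S=T$ in the definition of $\mathcal E(T)$ shows that $s_T\ge\mathcal E$. The constants $C$ below do not depend on $\delta$.

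**The pilot.** Fix a block $V$. Condition on the flips in $U$, and suppose there are at most $\delta n$ in each layer. Let $z$ be the restriction of $z^\star$ to $U$, and put
$$\omega=\sum_{\ell\in T}w_\ell(p_\ell-q_\ell)/2\asymp s_T/n.$$
The absolute values of the entries of $\mathbb EW-\omega zz^\top$ sum to at most $C\delta\omega n^2$.

For sign vectors $x,y$, the variable $x^\top(W-\mathbb EW)y$ is a sum of bounded independent terms with total variance $O(\omega n^2)$. Bernstein's inequality and a union bound give
$$\|W-\omega zz^\top\|_{\infty\to1}\le C\delta\omega n^2,$$
except with probability $4^n\exp(-\delta^2ns_T/C)$.

On this event, optimality of the maximizer $X$ and Grothendieck's inequality yield
$$\omega\big(|U|^2-z^\top Xz\big)\le\langle W-\omega zz^\top,X-zz^\top\rangle\le C\delta\omega n^2.$$
A solution with additive accuracy $\delta\omega n^2$ satisfies the same bound. Since $X$ is positive semidefinite with trace $|U|$, its eigenvalues other than the largest sum to at most $C\delta|U|$. Its leading unit eigenvector $v$ therefore has $\langle v,z\rangle^2\ge(1-C\delta)|U|$. The pilot thus makes at most $C\delta n$ errors, up to a global sign.

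**One node.** Condition also on the edges inside $U$, and suppose the pilot is accurate. Changing the sign of all true labels if necessary, assume its orientation is correct. The decisions at different nodes of $V$ are now independent.

The sets $U_\pm$ have size $(1-O(\delta))n/2$, and in every layer $O(\delta n)$ of their members are mislabeled. Each reference node contributes $O(p_\ell)$ to the log moment generating function of $Y_\ell$. So, for $i\in V$ and $|t|\le1$,
$$\log\mathbb E\big[e^{-tz_i^{(\ell)}Y_\ell}\,\big|\,z_i^{(\ell)}\big]=-s_\ell(t)+O(\delta s_\ell),\qquad |s_\ell(t)|\le Cs_\ell.\tag{10}$$

For a layer that is not heavy, we average over the flip of node $i$. Replacing $z_i^{(\ell)}$ by $z_i^\star$ multiplies the unflipped moment generating function by at most $1+\rho(e^{Cs_\ell}-1)$. This is $e^{o(s_\ell)}$, because $\rho\le e^{-2J}$ and $s_\ell<\sqrt J$. The upper bound in (10) thus holds for $z_i^\star Y_\ell$ on such layers.

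Let $u=z_i^\star$. Let $\sigma_\ell=z_i^{(\ell)}$ on heavy layers and $\sigma_\ell=u$ on the others. A given value of $\sigma$ with $f$ entries different from $u$ has probability at most $e^{-2Jf}$.

Consider a competitor $(-u,\sigma')$ in (4), with $f'$ entries different from $-u$. Put $S=\{\ell:\sigma'_\ell\ne\sigma_\ell\}$. The competitor scores at least as much as $(u,\sigma)$ only if
$$-\sum_{\ell\in S}\sigma_\ell Y_\ell\ge2J(f'-f).$$
By (10), for any $t\in[0,1]$, the probability that $\sigma$ takes the given value and this inequality holds is at most
$$\exp\big\{-J(f+f')-J(1-2t)(f-f')-s_S(t)+C\delta s_S\big\}.\tag{11}$$
If $\rho=0$, only $f=f'=0$ can occur.

Each layer of $T\setminus S$ contributes $1$ to $f+f'$, and each layer of $S$ contributes $0$ or $2$. If $|T\setminus S|$ is even, take $t=1/2$. If it is odd, then $|f-f'|\ge1$, and we optimize over $t$ on the side of $1/2$ where $(1-2t)(f-f')\ge0$. Since $G(j,S)\ge jJ+s_S$, in both cases (11) is at most
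$$\exp\{-(1-C\delta)\,G(|T\setminus S|,S)\}.$$

If there are $B$ heavy layers, there are at most $4^B$ pairs $(\sigma,\sigma')$. For every $S$,
$$(B-1)\sqrt J\le\sum_{\ell\in T}(s_\ell\wedge J)\le G(|T\setminus S|,S).$$
The union bound therefore changes the exponent only by a factor $1-o(1)$. This handles the global task.

In the individualized task, an erroneous maximizer with global label $-u$ has $o\in S$, and the same bound applies. If the maximizer has global label $u$, then (4) separates over layers and only layer $o$ matters. Applying (11) to that layer alone, with $f+f'=1$, bounds this probability by $2\exp\{-(1-C\delta)G(1,\{o\})\}$.

For small $\delta$, each node thus errs with conditional probability at most $e^{-(1-\eta/2)\mathcal E}$.

**Counting errors.** The probability that $\mathcal G$ holds and some pilot is inaccurate is at most $\frac12e^{-\kappa n\mathcal E}$ for a constant $\kappa>0$. If all pilots are accurate, the alignment step is correct. Summing the node-wise bounds gives $\mathbb E[d_T\mathbf 1_{\mathcal G}]\le t_0$.

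If there are at least $t\ge t_0$ errors, some block contains at least $j=\lceil t/M\rceil$ of them. Each block has at most $2n/M$ nodes. With accurate pilots, this event has probability at most
$$M\Big(\frac{2en}{Mj}\,e^{-(1-\eta/2)\mathcal E}\Big)^j\le M\big(2e^{1-\eta\mathcal E/2}\big)^j\le\tfrac12e^{-\eta t\mathcal E/(4M)}.$$
Only $t\le n$ matters. Decreasing $\kappa$ and adding the two probabilities completes the proof. ∎

### B.2 Proof of Theorem 4.3

**The truth is plausible.** For a $k$-tuple $K$, let $\hat Q_K$ be the empirical law over the clean layers of
$$\Big(z_i^\star\sum_jz_j^\star A^{(\ell)}_{ij}\Big)_{i\in K}.$$
These vectors are i.i.d. over $\ell$. Since $\rho,\gamma_n\to0$, their law tends to $P^k$ uniformly in $K$ and $z^\star$. We claim that, with probability $1-o(1)$, every $\hat Q_K$ is within $\eta$ of $\mathcal Q_k$.

By a Chernoff bound, for a large constant $C$ every node has total degree at most $CL$, with probability $1-o(1)$. Consider the laws $Q$ that satisfy $\max_i\mathbb E_Q|x_i|\le C$ and lie at distance at least $\eta$ from $\mathcal Q_k$. They form a compact set. By the Donsker–Varadhan formula, each of them satisfies
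$$\mathbb E_{Q_F}g-\log\mathbb E_{P^F}e^g>|F|/c+\zeta\tag{12}$$
for some $F\subseteq[k]$, some bounded $g$ and some $\zeta>0$. Each such condition is open, so finitely many triples $(F,g,\zeta)$ cover the compact set.

For one triple and one choice of $|F|$ nodes, the exponential Markov inequality bounds the probability that the empirical law satisfies (12) by
$$\exp\{-L(|F|/c+\zeta-o(1))\}=o(n^{-|F|}).$$
A union bound proves the claim.

With probability $1-O(L^3/n)$, no pair of nodes is adjacent in three clean layers. Omitting the edges inside $K$ then affects at most $k^2$ layers, and the adversary affects at most $m$ more. Hence $\mathrm{TV}(\hat R_K(z^\star),\hat Q_K)\le\varepsilon+\eta$ for all $K$ and large $n$. Together with (6), this shows that one of $\pm z^\star$ is plausible with probability $1-o(1)$.

**The radius of the plausible set.** Let $\pi$ attain the maximum in (2) for the plausible set $\hat{\mathcal C}$. Put $\pi_i=\pi(z_i\ne\hat z_i)$, so that $\sum_i\pi_i\le\Delta$. Draw $N$ independent assignments from $\pi$, and let $\hat\pi_i$ be the corresponding empirical frequencies.

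These assignments agree with $\hat z$ outside some tuple $K$ of size $k=N\Delta$. Let $R$ be the empirical law of $\big(\sum_{j\notin K}\hat z_j\tilde A^{(\ell)}_{ij}\big)_{i\in K}$. Each sampled $z$ has $\hat R_K(z)=z_K\cdot R$, so $z_K\in\mathcal C_{\varepsilon+4\eta}(R)$. By (2) and (3),
$$\sum_i\hat\pi_i\wedge(1-\hat\pi_i)\le r(c,\varepsilon+4\eta).\tag{13}$$

Now $x\wedge(1-x)=x-(2x-1)_+$. If $\pi_i\ge1/4$, then
$$\mathbb E(2\hat\pi_i-1)_+-(2\pi_i-1)_+\le2\,\mathbb E|\hat\pi_i-\pi_i|\le4\pi_i/\sqrt N.$$
If $\pi_i<1/4$, the inequality $(2x-1)_+\le2(x-\pi_i)^2$ bounds the left side by $2\pi_i/N$. Taking expectations in (13) gives
$$\operatorname{rad}\hat{\mathcal C}\le r(c,\varepsilon+4\eta)+4\Delta/\sqrt N\le r(c,\varepsilon+4\eta)+\eta.$$

**Conclusion.** When one of $\pm z^\star$ is plausible, the conditional expected loss of $\check z$ is at most $\operatorname{rad}\hat{\mathcal C}$. In every case $\operatorname{rad}\hat{\mathcal C}\le\Delta$, so the conditional mean of $d_{\rm H}(\check z,\hat z)$ is at most $2\Delta$. By (6), the exceptional event contributes at most $3\Delta\cdot o(1)+1/n=o(1)$. ∎

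## Appendix C: Properties of the Thresholds

This appendix proves Proposition 4.5.

### C.1 The exponents $E_k$

We first show that
$$E_k=\min\{D(Q\|P^k):\ \mathrm{TV}(Q,\bar Q)\le2\varepsilon\}.\tag{14}$$
Put $g(\lambda)=-\log\mathbb Ee^{-[S_k]_\lambda}$. The function $[S_k]_\lambda$ is odd and bounded by $\lambda$, so every feasible $Q$ has $\mathbb E_Q[S_k]_\lambda\le2\varepsilon\lambda$. The Donsker–Varadhan inequality gives $D(Q\|P^k)\ge g(\lambda)-2\varepsilon\lambda$.

For the reverse inequality, let $Q_\lambda$ have density $e^{g(\lambda)-[S_k]_\lambda}$ with respect to $P^k$. Since $dP^k/d\bar P^k=e^{2S_k}$, the laws $Q_\lambda$ and $\bar Q_\lambda$ agree on $\{|S_k|\le\lambda\}$, and $Q_\lambda$ is the larger on $\{S_k>\lambda\}$. It follows that
$$g'(\lambda)=Q_\lambda(S_k>\lambda)-Q_\lambda(S_k<-\lambda)=\mathrm{TV}(Q_\lambda,\bar Q_\lambda),$$
$$D(Q_\lambda\|P^k)=g(\lambda)-\lambda g'(\lambda).$$
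Atoms at $\pm\lambda$ have equal mass under $Q_\lambda$, so they do not affect differentiability.

As $g\le-\log\mathbb P(S_k=0)$, the maximum defining $E_k$ is attained at some $\lambda^*$. Either $g'(\lambda^*)=2\varepsilon$, or $\lambda^*=0$ and $g'(0)\le2\varepsilon$. In both cases $Q_{\lambda^*}$ is feasible with divergence $E_k$. This proves (14) and the criterion for $E_k=0$. Continuity in $\varepsilon$ follows from convexity.

**Large $k$.** We have $e^{-[S_k]_\lambda}\le e^{-\lambda}+e^{-S_k}$ and $\mathbb Ee^{-S_k}=e^{-ks}$. For large $k$, the choice $\lambda=ks+\log\frac{1-2\varepsilon}{2\varepsilon}$ gives
$$E_k\ge(1-2\varepsilon)ks-h(2\varepsilon).$$
The symmetric law $P_0=e^s\sqrt{P\bar P}$ has $D(P_0\|P)=s$, and $2\varepsilon P^k+(1-2\varepsilon)P_0^k$ is feasible in (14). Its two components become mutually singular as $k\to\infty$. By (7), its divergence is $(1-2\varepsilon)ks-h(2\varepsilon)+o(1)$. This proves part 1.

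**Monotonicity.** We use the argument behind Han's inequality [15]. For an exchangeable $Q$, let $D_j$ be the divergence of its $j$-coordinate marginal from $P^j$. The increments
$$D_j-D_{j-1}=D_1+I(x_j;x_1,\ldots,x_{j-1})$$
are nondecreasing in $j$. Hence $D_j/j$ is nondecreasing.

Apply this to the minimizer $Q_{\lambda^*}$ in dimension $k+1$. Its marginals are feasible in (14), so
$$E_k/k\le D_k/k\le E_{k+1}/(k+1).$$
Equality in the second step would force all increments to be equal, making $Q_{\lambda^*}$ a product law. If $E_{k+1}>0$, then $\lambda^*>0$. A clipped sum is not additive in its coordinates, so $Q_{\lambda^*}$ is not a product. This proves part 2.

### C.2 Diameter and radius

Suppose $u,u'\in\mathcal C_\varepsilon(R)$ differ on a set $F$ of size $j\ge1$. Let $Q,Q'$ be the $F$-marginals of their witnesses in $\mathcal Q_k$. Then $\mathrm{TV}(Q,\bar Q')\le2\varepsilon$. The law $(Q+Q')/2$ is therefore feasible in (14) and has divergence at most $j/c$. So $j\le k^*$.

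Every $\mathcal C_\varepsilon(R)$ thus has diameter, and hence radius, at most $k^*$. If $k^*=1$, it has at most two points and radius at most $1/2$.

Conversely, suppose $cE_k\le k$. By the monotonicity of $D_j/j$, the minimizer $Q$ in (14) belongs to $\mathcal Q_k$. For $R=(Q+\bar Q)/2$, the set $\mathcal C_\varepsilon(R)$ contains both constant sign vectors. Hence $r(c,\varepsilon)\ge k^*/2$.

It remains to prove $r(c,\varepsilon)\le k^*/2+j_0$. We show that, for large $j_0$, no three points of $\mathcal C_\varepsilon(R)$ have all pairwise distances at least $j_0$.

Suppose $u^1,u^2,u^3$ do, with witnesses $Q^1,Q^2,Q^3$. Couple $x\sim R$ with $x^\nu\sim u^\nu\cdot Q^\nu$ so that each event $B_\nu=\{x^\nu\ne x\}$ has probability at most $\varepsilon$. These events generate at most eight cells $\omega$. Let $\mu_\omega$ be their probabilities and $R_\omega$ the conditional laws of $x$. By (7) and $1/c\le(1-2\varepsilon)s$, for every $F$ and $\nu$,
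$$\sum_{\omega\subseteq B_\nu^c}\mu_\omega\,D\big((R_\omega)_F\,\|\,u^\nu_F\cdot P^F\big)\le(1-2\varepsilon)s|F|+\log8.\tag{15}$$
By Jensen's inequality, every law $Q$ on $\mathbb Z^F$ also satisfies, for $t\in[0,1]$,
$$(1-t)D(Q\|P^F)+tD(Q\|\bar P^F)\ge|F|\,s(t),\qquad s(t)=\tfrac12(a^t-b^t)(a^{1-t}-b^{1-t}).\tag{16}$$
The function $s(t)$ is strictly concave, with $s(0)=0$ and $s(1/2)=s$. Hence $s':=\frac34s(1/3)>s/2$.

Put $\zeta=\log8/(sj_0)$. Average (15) over two indices $\nu,\nu'$, with $F$ the set where $u^\nu$ and $u^{\nu'}$ differ. By (16) at $t=1/2$,
$$\mathbb P(B_\nu\cup B_{\nu'})\ge2\varepsilon-\zeta.$$
So each $B_\nu$ has probability at least $\varepsilon-\zeta$, and each pairwise intersection has probability at most $\zeta$. The cell on which only $B_\nu$ occurs has probability at least $\varepsilon-3\zeta$.

One of the three points, say $u^1$, differs from both others on a set $F$ of size at least $j_0/2$. Combine (15) for $\nu=1,2,3$ with weights $\frac12,\frac14,\frac14$. Apply (16) with $t=1/2$ on the cell where no $B_\nu$ occurs. Apply it with $t=1/3$ on the cells where only $B_2$ or only $B_3$ occurs. Dividing by $|F|$ gives
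$$(1-3\varepsilon)s+2s'(\varepsilon-3\zeta)\le(1-2\varepsilon)s+2s\zeta.$$
Since $2s'>s$, this fails once $j_0$ exceeds a constant multiple of $1/\varepsilon$, where the constant depends only on $a$ and $b$.

Thus $\mathcal C_\varepsilon(R)$ is covered by at most two Hamming balls of radius $j_0$ centered at its own points. The centers are at most $k^*$ apart. Their midpoint in $[-1,1]^k$ shows that $\operatorname{rad}\mathcal C_\varepsilon(R)\le k^*/2+j_0$, which proves part 3. ∎
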